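\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Ber}{Ber}

\title{A sharp threshold for improving on the residual approach to estimating Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we ask how much of the information lost by the residual approach to Gaussian Bayesian networks can be recovered without giving up its robustness. Call a method safe if, whatever the distribution of the exogenous effects, it is on average at least as close to the correct posterior as the residual posterior is, in Kullback-Leibler divergence. We consider a given graph with connected components of bounded size, the usual conjugate prior with $\delta$ degrees of freedom, $n$ samples, and a fixed number $m$ of exogenous variables with a regular design. Let $J$ be the mutual information between the parameters and $m$ samples, which is of the order of the number of variables. If $J/\log n$ stays below a constant less than $\delta/2$, every safe method recovers a vanishing fraction of the loss. If it stays above a constant greater than $\delta/2$, and $m>\delta$, we construct a safe method that recovers a fraction tending to one, without knowing the covariance matrix of the effects. For $m\le\delta$ the same threshold holds when safety is relaxed by $n^{-1-\delta/2}$.
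\end{abstract}

\section{Introduction}

Two ways of allowing for exogenous variables in a Gaussian Bayesian network were proposed by Kasza {\it et al} \cite{KGS}. The Bayesian approach gives their effects a normal prior. The residual approach projects the effects out, as in restricted maximum likelihood, \cite{PT}, and so is valid however they are distributed. Kasza and Solomon \cite{KS} showed that, for a fixed network, the Kullback-Leibler divergence between the two posteriors tends to zero with the sample size. Their Example 2 shows by simulation that a Bayesian analysis with a misspecified prior on the effects is sometimes better than the residual analysis and sometimes worse. This raises the question of how far the divergence can be reduced by a method that is \emph{never} worse.

For networks with components of bounded size, we find that the answer is all or nothing. Below an explicit threshold, at which the number of variables $p$ is a constant multiple of $\log n$, no such method reduces the divergence by any fixed proportion. This covers every fixed network. Above the threshold, all but a vanishing proportion can be removed, provided that the number of exogenous variables exceeds the prior degrees of freedom, or that a small tolerance is allowed.

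Optimising at one prior subject to a bound on the worst case goes back to Hodges and Lehmann, \cite{HL}; see also \cite{Bickel}. Classical work on the recovery of inter-block information, such as \cite{Shah}, gives improvements that are uniform over the variance components of a normal random effects model. The closest results that allow arbitrary bias are those of Green and Strawderman, \cite{GS}, and Chen {\it et al} \cite{COS}, who improve on least squares by shrinking towards a possibly biased second data set, as soon as the dimension exceeds a small constant. Our baseline is a posterior under a proper prior, and our lower bound shows that no fixed dimension then suffices for a first-order gain. The methods draw on the links between admissibility, recurrence and superharmonic functions, \cite{Brown, Eaton, Komaki}, and on Stein's improvement of the usual estimator of a variance, \cite{Stein}. We know of no earlier threshold of the present kind.

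Section \ref{Model} recalls the two approaches. Section \ref{Results} states the results and describes the construction, and Section \ref{Examples} evaluates them for particular networks. The proofs are in the appendices.

\section{Bayesian networks with exogenous variables}\label{Model}

Let $\mathcal G$ be a given directed acyclic graph on $\{1,\ldots,p\}$, numbered so that the set $P_i$ of parents of $i$ precedes $i$. The data form an $n\times p$ matrix $X$ with columns $x_i$, and the $n\times m$ matrix $Q$ holds the exogenous variables. The model of \cite{KGS, KS} is
$$x_i\mid x_1,\ldots,x_{i-1}\sim N_n(X_{P_i}\gamma_i+Qb_i,\ \psi_iI).$$
Write $\theta_i=(\gamma_i,\psi_i)$, $\Theta=(\theta_1,\ldots,\theta_p)$ and $b=(b_1,\ldots,b_p)$. Let $\Sigma=\Sigma(\Theta)$ be the covariance matrix of one sample when $b=0$. Under the prior $\pi$ the $\theta_i$ are independent, with
$$\gamma_i\mid\psi_i\sim N(0,\tau^{-1}\psi_iI),\qquad \psi_i\sim\text{Inverse Gamma}\left(\frac{\delta+|P_i|}2,\frac\tau2\right).$$
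The \emph{Bayesian model} adds that, given $\Theta$, the $b_i$ are independent $N_m(0,\psi_iV)$.

Throughout, $m\ge1$, $\delta>0$, $\tau>0$, the positive definite matrix $V$ and a constant $\kappa\ge1$ are fixed. The design is \emph{regular}, meaning that the eigenvalues of $Q^TQ/n$ lie in $[1/\kappa,\kappa]$. The graph and $p$ may vary with $n$. Positive constants $c,C$ may change from line to line and depend on the fixed quantities, but not on $n$, $p$ or $\mathcal G$.

\subsection*{The data discarded by the residual approach}

Put $N=n-m$, and let the columns of the $n\times N$ matrix $Q_\perp$ be orthonormal and orthogonal to those of $Q$. The data split into
$$R=Q_\perp^TX,\qquad Z=(Q^TQ)^{-1/2}Q^TX,$$
which are independent given $(\Theta,b)$. The rows of $R$ are iid $N_p(0,\Sigma)$. The matrix $Z$ is the sum of $m$ further such rows and a mean matrix, which ranges over all $m\times p$ matrices as $b$ varies. The residual posterior $f_R=\prod_if_{R,i}(\theta_i\mid R)$ is the posterior of $\Theta$ given $R$.

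In the Bayesian model, put
$$A_V=I+(Q^TQ)^{1/2}V(Q^TQ)^{1/2},\qquad Y=A_V^{-1/2}Z.$$
Given $\Theta$, the vectors $z_i-Z_{P_i}\gamma_i$ are independent $N_m(0,\psi_iA_V)$, so the $m$ rows of $Y$ are iid $N_p(0,\Sigma)$. The Bayesian posterior $f_B=\prod_if_{B,i}$ is therefore $f_R$ updated by $m$ more samples. Unless stated otherwise, expectations and generic densities $f$ refer to the Bayesian model. Define
$$\iota=\log\frac{f(Y\mid\Theta)}{f(Y)}=\log\frac{f(Z\mid\Theta)}{f(Z)},\qquad J=E\,\iota.$$
Thus $J$ is the mutual information between $\Theta$ and $m$ samples. It depends only on $\mathcal G$, $m$ and $\delta$.

\section{Comparison with safe approaches}\label{Results}

Write $D(f,g)=\int f\log(f/g)$. We first record the order of the loss to be recovered, which is the one suggested by the asymptotic theory in \cite{CB}.

\begin{lemma}\label{Size}
If every vertex has at most $\kappa$ neighbours, then $cp/n\le E\,D(f_B,f_R)\le Cp/n$ for all large $n$.
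\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

A \emph{rule} is a probability density $g(\Theta\mid X)$ depending measurably on the data. The fraction of the loss that it recovers is
$$\Rec(g)=1-\frac{E\,D(f_B,g)}{E\,D(f_B,f_R)}.$$
Let $\Lambda$ be any conditional distribution of $b$ given $\Theta$, and let $E_\Lambda$ denote expectation when $\Theta\sim\pi$ and $b\sim\Lambda$. We call $g$ \emph{$\varepsilon$-safe} if, for every $\Lambda$, the following expectation exists and satisfies
\begin{equation}
E_\Lambda\log\frac{g(\Theta\mid X)}{f_R(\Theta\mid R)}\ge-\varepsilon.\label{safe}
\end{equation}
When $\varepsilon=0$ we call $g$ \emph{safe}. If $f_\Lambda$ is the correct posterior under $\Lambda$, the left side is $E_\Lambda D(f_\Lambda,f_R)-E_\Lambda D(f_\Lambda,g)$ whenever the first term is finite. This is the comparison made in Example 2 of \cite{KS}.

The following Theorem is the main result. The case $a=\infty$ is that of exact safety.

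\begin{theorem}\label{Main}
Suppose that every connected component of $\mathcal G$ has at most $\kappa$ vertices, in which case $cp\le J\le Cp$. Fix $a\in(0,\infty]$, put $\varepsilon_n=n^{-1-a}$ and $a_*=\min(a,\delta/2)$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup J/\log n<a_*$, then the supremum of $\Rec(g)$ over all $\varepsilon_n$-safe rules, including those that depend on $V$, tends to $0$.
\item[(ii)] Suppose that $m>\delta$ or $a\le\delta/2$. If $\liminf J/\log n>a_*$, then for large $n$ there are $\varepsilon_n$-safe rules, not depending on $V$, such that for each fixed $V$
$$\Rec(g)\ge1-\frac{C\log p}{\sqrt p}\longrightarrow1.$$
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A for the order of $J$, Appendix B for (i) and Appendix D for (ii).
\end{proof}

The threshold compares two small probabilities. Suitable effects make $Z$ look like data from the Bayesian model while being independent of $\Theta$. Such a $Z$ agrees with $R$ by chance with probability about $e^{-J}$, and a rule that trusts it is then harmed. The imitation fails only if some variance is of order $n$ or more, which has prior probability about $n^{-\delta/2}$, and only then can a rule make good the harm.

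\subsection*{Construction of the rule}

Let $S=\{1,\ldots,i_0\}$, where $1\le i_0\le\kappa$, and split $\Theta=(\theta_S,\vartheta)$. For a function $u(\Theta,Z)$, define
$$\bar u=\int u(\theta_S,\vartheta,Z)\prod_{i\notin S}f_{R,i}(\theta_i\mid R)\,d\vartheta,\qquad Ku(\Theta,Z)=\int\bar u\,f(R\mid\Theta)\,dR.$$
Thus $K$ simulates residuals from $\Theta$ and redraws $\vartheta$ from its posterior. This is the Markov chain of Eaton, \cite{Eaton}. For each $\theta_S$ it is reversible with respect to the prior of $\vartheta$. Let
$$L^V(\Theta,Z)=\prod_{i\notin S}\varphi(z_i;\,Z_{P_i}\gamma_i,\,\psi_iA_V),$$
where $\varphi$ is the normal density, and let $\ell$ be the average of $L^{V'}$ over a Wishart matrix $V'\sim W_m(m+1,I)$. The rule is
\begin{equation}
g=f_R\cdot\frac{h_1}{\int h_1f_{R,1}\,d\psi_1}\cdot\frac h{\bar h},\qquad h=\sum_{l=0}^\infty\rho^lK^l\ell,\label{rule}
\end{equation}
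with one of the following choices of $h_1$ and $\rho$.
\begin{itemize}
\item \emph{Version I.} Fix $t>0$, and take $h_1=1$ and $\rho=\exp(-n^{-1-t})$.
\item \emph{Version II, for $m>\delta$.} Fix $t\in(\delta/2,m/2)$ and a sufficiently small $\sigma=\sigma(m,\delta,t)\in(0,1]$, and take
$$\eta=\frac{\sigma\psi_1^t}{\sigma\psi_1^t+|z_1|^{2t}},\qquad h_1=1-\eta,\qquad\rho=\exp(-\sigma\eta/n).$$
\end{itemize}
Integrating over $\vartheta$ and then over $\theta_S$ shows that $g$ is a density. The factor $h$ treats $Z$ as coming from a parameter that has drifted away from $\Theta$, somewhat as commensurate priors do, \cite{Hobbs}. Because the drift follows $K$, this costs at most $\log(1/\rho)$, whatever $Z$ is. In Version II that cost is met by $h_1$, which shrinks a single variance in the manner of \cite{Stein}.

Away from the threshold, the rule needs no bound on the size of the components.

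\begin{theorem}\label{Upper}
Suppose that every vertex has at most $\kappa$ neighbours. For all large $n$ and every $p$, Version I is $n^{-1-t}$-safe. If $m>\delta$, Version II is safe, and $\log(g/f_R)$ has strictly positive expectation at every fixed $(\Theta,b)$. Both versions satisfy
$$E\,D(f_B,g)\le\frac{C\sqrt p\,\log(np)}n.$$
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\section{Examples}\label{Examples}

We consider a fixed network, networks near the threshold, and networks with more variables than samples.

\subsection{Example 1}

Let $\mathcal G$ be any fixed graph, as in \cite{KS}. Then $J$ is constant, and Theorem \ref{Main}(i) applies for every $a>0$. All safe rules satisfy
$$E\,D(f_B,g)\ge\{1-o(1)\}\,E\,D(f_B,f_R),$$
so the residual approach is optimal among them, leading constant included. Moreover, a rule that removes a fixed proportion of the divergence must, for large $n$, be worse than the residual approach by more than $n^{-1-a}$ under some distribution of the effects.

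\subsection{Example 2}

Let $\mathcal H(x)=\log\Gamma(x)+x-x\,\text{Digamma}(x)$, the entropy of $\log\chi^2_{2x}$. Subtracting the mean posterior entropy of $(\gamma_i,\log\psi_i)$ given $Y$ from its prior entropy gives
$$J=\sum_{i=1}^p\left\{\mathcal H\Big(\frac{\delta+|P_i|}2\Big)-\mathcal H\Big(\frac{\delta+|P_i|+m}2\Big)+\frac12E\log\left|I+\tau^{-1}Y_{P_i}^TY_{P_i}\right|\right\}.$$
Take $\delta=2$ and $m=3$, as in the vineyard model for the grape genes in \cite{KGS}. For the empty graph, $J\approx0.550\,p$. The fraction that a safe rule can recover therefore jumps, asymptotically, from $0$ to $1$ at $p\approx1.82\log n$.

\subsection{Example 3}

Let $m>\delta$, and consider graphs of bounded degree with $p/n\to\infty$ and $p=o(n^2/\log^2n)$. By Lemma \ref{Size}, the mean divergence of the residual posterior from the Bayesian posterior tends to infinity. By Theorem \ref{Upper}, that of Version II tends to zero, although this rule is safe and does not use $V$.

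\section{Conclusion}

For networks with bounded components and regular designs, the loss studied in \cite{KS} is the unavoidable cost of robustness below the threshold $J=(\delta/2)\log n$. Above it, almost all of the loss can be avoided: with exact safety if $m>\delta$, and with tolerance $n^{-1-\delta/2}$ in general. We have not settled whether exact safety is compatible with full recovery when $m\le\delta$, nor located the threshold for graphs with large components. The results concern the parameters of a given graph, and the efficient computation of \eqref{rule} has not been considered.

\section*{Appendix A}

Here we collect moment bounds and prove Lemma \ref{Size}. Every vertex has at most $\kappa$ neighbours. For a random scalar, vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or operator norm; the bounds hold for each fixed $q$ once $n$ is large. For densities, $\|f-g\|_1$ is the $L^1$ distance and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use $\|f-g\|_1\le2H$ and $H^2\le D$. Chi-squared variables appearing in a ratio are independent.

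\medskip\noindent\emph{One step of the chain.}
Draw $\Theta\sim\pi$, then $R$, then $\Theta'\sim f_R$. Fix a vertex $i$ and omit its index, writing $P=P_i$, $k=|P|$, $\nu=N+\delta+k$, and $r$ for column $i$ of $R$. Put
$$M=\tau I+R_P^TR_P,\quad\mu=M^{-1}R_P^Tr,\quad2\beta=\tau+\min_u\{|r-R_Pu|^2+\tau|u|^2\}.$$
Then $\psi'=2\beta/\chi^2_\nu$ and $\gamma'=\mu+\sqrt{\psi'}M^{-1/2}\xi$, with $\xi$ an independent standard normal vector. Set
$$v=\psi'/\psi,\qquad w=M^{1/2}(\gamma'-\gamma)/\sqrt\psi,$$
and let $\mathcal F_i$ be generated by $\Theta$ and the $(r_j,\theta_j')$ with $j<i$. We claim that
\begin{equation}
\begin{gathered}
\|\Sigma_P^{1/2}M^{-1/2}\|_q+\|v-1\|_q+\|v^{-1}-1\|_q+\|E(w\mid\mathcal F_i)\|_q\le Cn^{-1/2},\\
\|w\|_q\le C,\qquad\|E(v-1\mid\mathcal F_i)\|_q\le C/n,
\end{gathered}\label{step}
\end{equation}
where $\Sigma_P$ is the submatrix of $\Sigma$ indexed by $P$.

The first bound holds because $\Sigma_P^{-1/2}M\Sigma_P^{-1/2}$ exceeds a $W_k(N,I)$ matrix, whose inverse has diagonal entries distributed as $1/\chi^2_{N-k+1}$. Write $r=R_P\gamma+\sqrt\psi\,\epsilon$ and $\zeta=\gamma\sqrt{\tau/\psi}$, so that $\epsilon$ and $\zeta$ are standard normal. Let $\epsilon_P$ be the projection of $\epsilon$ on the columns of $R_P$. Omitting the penalty in $2\beta$, and taking $u=\gamma$, give respectively the two inequalities
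$$0\le2\beta/\psi-|\epsilon-\epsilon_P|^2\le\tau/\psi+|\zeta|^2+|\epsilon_P|^2.$$
The right side has bounded moments, and $|\epsilon-\epsilon_P|^2\sim\chi^2_{N-k}$ given $\mathcal F_i$. The bounds on $v$ follow. Next,
$$w=M^{-1/2}R_P^T\epsilon-\sqrt\tau M^{-1/2}\zeta+\sqrt v\,\xi.$$
The two coefficient matrices have norm at most one, and only the middle term has non-zero conditional mean. Finally $\|M^{-1/2}\|_q\le Cn^{-1/2}$, since $\|\Sigma_P^{-1}\|\le\sum_{j\in P}(\Sigma^{-1})_{jj}$ and
\begin{equation}
\tau(\Sigma^{-1})_{jj}=\tau/\psi_j+\sum_{l:\,j\in P_l}\zeta_{lj}^2\sim\chi^2_{\delta+\deg j}.\label{precision}
\end{equation}
This proves \eqref{step}. Its first bound also gives
\begin{equation}
\|Y_PM^{-1/2}\|_q\le Cn^{-1/2}.\label{leverage}
\end{equation}

\medskip\noindent\emph{Proof of Lemma \ref{Size}.}
The mean divergence between the two marginal posteriors of $\log\psi_i$ is $\mathcal H(\nu/2)-\mathcal H\{(\nu+m)/2\}$. Since $\mathcal H'(x)=1-x\,\text{Trigamma}(x)\le-1/(2x)$, this is at least $c/n$. Summing over $i$ gives the lower bound.

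For the upper bound, put $\Xi=Y_PM^{-1}Y_P^T$ and $s_j=(y-Y_P\mu)^T(I+j\Xi)^{-1}(y-Y_P\mu)/(2\beta)$. For $j=1,2$, integration over $\gamma$ and then $\psi$ gives
$$\int\left\{\psi^{-m/2}e^{-|y-Y_P\gamma|^2/(2\psi)}\right\}^jf_{R,i}=\frac{\Gamma\{(\nu+jm)/2\}}{\Gamma(\nu/2)\,\beta^{jm/2}}\,\frac{(1+js_j)^{-(\nu+jm)/2}}{|I+j\Xi|^{1/2}}.$$
Divide the case $j=2$ by the square of the case $j=1$. Using $0\le s_1-s_2\le s_1\tr\Xi$ and $\frac12\log(1+2s_2)\ge s_2-s_2^2$, we obtain
$$0\le\log\int f_{B,i}^2/f_{R,i}\le C/n+\tr\Xi+(\nu+m)(s_1\tr\Xi+s_1^2).$$
Here $s_1\sim\chi^2_m/\chi^2_\nu$, so by \eqref{leverage} the right side has $L^2$ norm at most $C/n$. By Jensen's inequality, $E\,D(f_{B,i},f_{R,i})\le C/n$ and
\begin{equation}
D(f_B,f_R)\le D_2:=\log\int f_B^2/f_R,\qquad\|D_2\|_2\le Cp/n.\label{renyi}
\end{equation}
This proves the Lemma.

\medskip\noindent\emph{Bounded components.}
Suppose that components have at most $\kappa$ vertices. We have $\Sigma_{ii}\le\psi_i(1+|\zeta_i|^2\tr\Sigma_{P_i}/\tau)$, where $\psi_i$, $\zeta_i$ and $\Sigma_{P_i}$ are independent. Induction within a component gives
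\begin{equation}
E\,\Sigma_{ii}^s\le C\quad\text{for each fixed }s\in(0,\delta/2).\label{tail}
\end{equation}
The variable $\iota$ is a sum of independent terms, one for each component. These have finitely many possible distributions, each with positive mean. They also have exponential tails. Indeed, for a single component, $Ee^{-\iota}=1$, $f(Y\mid\Theta)\le\prod\psi_i^{-m/2}$, and for $x\ge1$
$$\Pr\{f(Y)<e^{-u}\}\le\Pr(|Y|>x)+Cx^{m\kappa}e^{-u}.$$
By \eqref{tail}, the last bound decays exponentially in $u$ when $x=e^{u/(2m\kappa)}$. Hence
\begin{equation}
cp\le J\le Cp,\qquad\|\iota-J\|_8\le C\sqrt p.\label{conc}
\end{equation}

\medskip\noindent\emph{A ratio of gamma functions.}
For fixed $d>0$, the function $s\mapsto\log E(\chi^2_N/\chi^2_{N+d})^s$ vanishes at $0$ and $d/2$. Its second derivative is a sum of two trigamma values, which is positive and, for large $N$, of order $1/N$ on bounded intervals. So for fixed $s>0$ with $s\ne d/2$,
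\begin{equation}
E(\chi^2_N/\chi^2_{N+d})^s-1\ \text{ has the sign of $s-d/2$ and exact order }1/N.\label{gamma}
\end{equation}

\section*{Appendix B}

Here we prove Theorem \ref{Main}(i). As in Blyth's method, \cite{Blyth}, we find a distribution of the effects for which $f_R$ is nearly the correct posterior. We then change measure to the Bayesian model.

Choose $s_0,s_1,s$ with $\limsup J/\log n<s_0<s_1<s<a_*$. By \eqref{conc}, $p=O(\log n)$. Put $x=n/\log^2n$. Fix $\phi:(0,\infty)\to[0,1]$, equal to $1$ on $(0,1/2]$ and to $0$ on $[1,\infty)$, such that $\sqrt\phi$ and $\sqrt{1-\phi}$ are Lipschitz. Write $\phi_\Theta=\phi(\tr\Sigma/x)$, and given $(\Theta,R)$ draw a Bernoulli variable $U\sim\Ber(\phi_\Theta)$. By \eqref{tail},
\begin{equation}
\Pr(\tr\Sigma>x/2)\le n^{-\delta/2+o(1)}.\label{rare}
\end{equation}

\medskip\noindent\emph{Step 1: the conditional mutual information $I(\Theta;U\mid R)$ is at most $n^{-1-s}$ for large $n$.}
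Let $G$ be the matrix taking a sample $(X_1,\ldots,X_p)^T$ to its standardised innovations $(X_i-\gamma_i^TX_{P_i})/\sqrt{\psi_i}$, so that $\Sigma^{-1}=G^TG$. Define $G'$ and $\Sigma'$ from $\Theta'\sim f_R$, and let $\Delta$ be the Frobenius norm of $G'G^{-1}-I$. In the notation of Appendix A,
$$\Delta^2=\sum_i\left\{(v_i^{-1/2}-1)^2+v_i^{-1}|\Sigma_{P_i}^{1/2}M_i^{-1/2}w_i|^2\right\},$$
so $\|\Delta^2\|_q\le Cp/n$ by \eqref{step}. If $\Delta\le1/2$, then $(1-\Delta)^2\Sigma^{-1}\preceq\Sigma'^{-1}\preceq(1+\Delta)^2\Sigma^{-1}$, and so $|\log(\tr\Sigma'/\tr\Sigma)|\le4\Delta$. Whatever the size of $\Delta$, therefore,
$$H^2\{\Ber(\phi_\Theta),\Ber(\phi_{\Theta'})\}\le C\Delta^2\,1\{\max(\tr\Sigma,\tr\Sigma')>x/2\}.$$
Both $\Theta$ and $\Theta'$ have distribution $\pi$. By \eqref{rare} and H\"older's inequality with $q$ arbitrarily large, the mean of the right side is at most $n^{-1-\delta/2+o(1)}$.

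Let $\hat\phi=(1-2n^{-1-\delta})E(\phi_\Theta\mid R)+n^{-1-\delta}$. Since $\hat\phi$ is a function of $R$, and $y\log y-y+1\le C(1+\log^+y)(\sqrt y-1)^2$ for $y\ge0$,
$$I(\Theta;U\mid R)\le E\,D\{\Ber(\phi_\Theta),\Ber(\hat\phi)\}\le C\log n\cdot E\,H^2\{\Ber(\phi_\Theta),\Ber(\hat\phi)\}.$$
By the convexity of $H^2$, the last mean is at most $n^{-1-\delta/2+o(1)}+4n^{-1-\delta}$. Step 1 follows, as $s<\delta/2$.

\medskip\noindent\emph{Step 2: an unfavourable distribution of the effects.}
Let $U'$ be the least integer $j\ge j_0$ with $\tr\Sigma\le2^j$. By \eqref{tail}, the entropy of $U'$ tends to zero as $j_0\to\infty$ with $n$ fixed. Choose $j_0$ so that it is at most $n^{-1-s}$. Let $\tilde f$ be the convolution of the marginal density $f(Z)$ of the Bayesian model with $N(0,xI_{mp})$.

We choose the effects so that, given $(\Theta,U)$,
$$Z\sim\tilde f\ \text{ if }U=1,\qquad Z\sim N(0,2^{U'}I_{mp})\ \text{ if }U=0.$$
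To do so when $U=1$, let the mean matrix of $Z$ be a draw from $f(Z)$ plus independent $N_p(0,xI-\Sigma)$ rows. When $U=0$, let it have independent $N_p(0,2^{U'}I-\Sigma)$ rows. In each case the covariance matrix is non-negative definite. This defines $\Lambda$.

Given $(U,U')$, the matrix $Z$ is now independent of $(\Theta,R)$. Hence the density $f_*$ of $\Theta$ given $(R,U,U')$ is also its density given $(X,U,U')$, and
$$E_\Lambda D(f_*,f_R)=I(\Theta;U,U'\mid R)\le2n^{-1-s}.$$
The left side of \eqref{safe} equals $E_\Lambda D(f_*,f_R)-E_\Lambda D(f_*,g)$. So any $\varepsilon_n$-safe rule has $E_\Lambda D(f_*,g)\le3n^{-1-s}$, and by the triangle inequality
\begin{equation}
E_\Lambda H^2(f_R,g)\le10\,n^{-1-s}.\label{close}
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.}
Under $\Lambda$ the density of $(R,Z)$ is at least $f(R)E(\phi_\Theta\mid R)\tilde f(Z)$. In the Bayesian model it is $f(R)f(Z\mid R)$. Let $\mathcal A$ be the set of data for which
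$$E(\phi_\Theta\mid R)\ge\tfrac12,\qquad f(Z\mid R)\le n^{s_1}\tilde f(Z),\qquad D_2\le n^{-1}\log^2n.$$
Then \eqref{close} gives
\begin{equation}
E\{1_{\mathcal A}H^2(f_R,g)\}\le20\,n^{-1-(s-s_1)}.\label{close2}
\end{equation}

We check that $\Pr(\mathcal A)\to1$ in the Bayesian model. For the first and third conditions, use Markov's inequality with \eqref{rare} and \eqref{renyi}. For the second, write
$$\frac{f(Z\mid R)}{\tilde f(Z)}=\frac{f(Z\mid R)}{f(Z\mid\Theta)}\cdot e^\iota\cdot\frac{f(Z)}{\tilde f(Z)}.$$
The first factor has mean one. By \eqref{conc}, $e^\iota\le n^{s_0}$ with probability tending to one. The last factor tends to one in probability. Indeed, Pinsker's inequality for $N(0,\Sigma\otimes A_V+xI)$ and $N(0,\Sigma\otimes A_V)$, together with \eqref{precision}, gives
$$\|\tilde f-f\|_1\le Cx\,\tr(A_V^{-1})\,E\tr(\Sigma^{-1})\le Cxp/n\to0.$$

\medskip\noindent\emph{Step 4: the gain is negligible.}
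Using $\log y\le2(\sqrt y-1)$, $\int\sqrt{gf_R}\le1$ and the Cauchy-Schwarz inequality,
\begin{align*}
D(f_B,f_R)-D(f_B,g)=\int f_B\log\frac g{f_R}&\le2\int(f_B-f_R)\left(\sqrt{g/f_R}-1\right)\\
&\le2(e^{D_2}-1)^{1/2}H(f_R,g).
\end{align*}
By \eqref{close2}, the set $\mathcal A$ contributes at most $Cn^{-1-(s-s_1)/2}\log n=o(1/n)$ to the mean. Outside $\mathcal A$ the left side is at most $D_2$, which by \eqref{renyi} contributes at most $C(p/n)\Pr(\mathcal A^c)^{1/2}$. Neither bound depends on $g$, and Lemma \ref{Size} completes the proof.

\section*{Appendix C}

Here we prove Theorem \ref{Upper}. Since $\ell\le\prod_{i\notin S}\psi_i^{-m/2}$ and $2\beta\ge\tau$, the functions $\bar\ell$ and $K^l\ell$, $l\ge1$, have a common bound for given $n$ and $p$. Thus $h$ and $\bar h$ are positive and finite whenever $z_1\ne0$.

\medskip\noindent\emph{Step 1: safety.}
The value of $\rho$ depends only on $(\psi_1,z_1)$, which $K$ leaves fixed. Hence $\rho Kh=h-\ell\le h$. For fixed $(\Theta,Z)$, Jensen's inequality over $R$ gives
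\begin{equation}
E\{\log(h/\bar h)\mid\Theta,Z\}\ge-\log(Kh/h)\ge\log\rho.\label{cost}
\end{equation}
This is the required bound for Version I.

For Version II, write $\tilde h_1=\int h_1f_{R,1}\,d\psi_1$. A draw from $f_{R,1}$ has the form $\psi_1'=(\tau+\psi_1\chi^2_N)/\chi^2_{N+\delta}$, so $(\psi_1'/\psi_1)^t\ge W:=(\chi^2_N/\chi^2_{N+\delta})^t$. As $h_1$ is decreasing in $\psi_1$,
\begin{align*}
E(\tilde h_1/h_1\mid\Theta,Z)&\le E_W\frac1{1+\eta(W-1)}\\
&\le1-\eta E(W-1)+\eta^2E\frac{(W-1)^2}{\min(1,W)}\le1-\frac{c\eta-C\eta^2}n,
\end{align*}
by \eqref{gamma} and $t>\delta/2$. Here $c$ and $C$ depend only on $m,\delta,t$. By Jensen's inequality and \eqref{cost},
\begin{equation}
E\{\log(h_1/\tilde h_1)\mid\Theta,Z\}\ge\frac{c\eta-C\eta^2}n,\quad E\{\log(g/f_R)\mid\Theta,Z\}\ge\frac{(c-\sigma)\eta-C\eta^2}n.\label{gain}
\end{equation}

At fixed $(\Theta,b)$, the variable $|z_1|^2/\psi_1$ is non-central $\chi^2_m$, and so is a mixture of central $\chi^2_j$ variables with $j\ge m$. Choose $q\in(1,2]$ with $qt<m/2$. Under $\chi^2_j$, uniformly in $j\ge m$ and $\sigma\le1$,
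$$E\eta^2\le\sigma^qE(\chi^2_j)^{-qt}\le C\sigma^qj^{-qt},\qquad E\eta\ge\frac{\sigma\Pr(\chi^2_j\le2j)}{\sigma+(2j)^t}\ge c\sigma j^{-t}.$$
Thus $E\eta^2\le C\sigma^{q-1}E\eta$ at every $(\Theta,b)$. For small $\sigma$, both bounds in \eqref{gain} therefore have strictly positive mean at every $(\Theta,b)$.

The conditional means of $\bar h/h$ and $\tilde h_1/h_1$ are bounded, so the negative part of $\log(g/f_R)$ is integrable under every $\Lambda$. Averaging gives \eqref{safe}. We also note that, for both versions, in the Bayesian model,
\begin{equation}
\log(1/\rho)\le1/n,\qquad E(1-\rho)^{-1}\le Cn^{1+t}.\label{rho}
\end{equation}
For Version II the second bound uses $|z_1|^2/\psi_1\le Cn\chi^2_m$.

\medskip\noindent\emph{Step 2: reduction to one step of the chain.}
Put $L_l=K^lL^V$. We regard functions of $(\Theta,Z)$ as densities with respect to $f(\theta_S,Z_S)\pi(\vartheta)\,d\Theta\,dZ$. Then $K$ contracts $L^1$ distances. Also $L_l$ and $K^l\ell$ are probability densities, and under each of them $(\theta_S,Z_S)$ has density $f(\theta_S,Z_S)$. Let $\mathbb P_l$ and $E_l$ refer to $L_l$, so that $\mathbb P_0$ is the Bayesian model. Define
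$$F_j=\log\frac h{nL_j},\qquad j=0,1.$$
Step 4 will show that $E_jF_j^2$ is finite. Since $\prod_{i\notin S}(f_{B,i}/f_{R,i})=L_0/\bar L_0$,
$$E\,D(f_B,g)=\sum_{i\in S}E\,D(f_{B,i},f_{R,i})-E\log\frac{h_1}{\tilde h_1}+E\log\frac{\bar h}{n\bar L_0}-E_0F_0.$$
The first two terms total at most $C/n$, by Appendix A and Step 1.

For the third, draw $\vartheta^*$ from its posterior given $R$. Then $(\theta_S,\vartheta^*,Z)$ has distribution $\mathbb P_1$, and conditionally on these variables $R$ has density $f(R\mid\theta_S,\vartheta^*)\bar L_0/L_1$. The conditional mean of $\bar h/\bar L_0$ is therefore $Kh/L_1\le h/(\rho L_1)$. By Jensen's inequality and \eqref{rho},
$$E\,D(f_B,g)\le C/n+E_1F_1-E_0F_0.$$

For $0<y\le y_1$, the derivative of $y^2\log\{h/(ny^2)\}$ is at most $2y_1[|\log\{h/(ny_1^2)\}|+2]$ in absolute value. Applying this between $\sqrt{L_0}$ and $\sqrt{L_1}$ gives
$$|L_1F_1-L_0F_0|\le2\left|\sqrt{L_1}-\sqrt{L_0}\right|\sum_{j=0}^1\sqrt{L_j}\,(|F_j|+2).$$
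By the Cauchy-Schwarz inequality,
\begin{equation}
E\,D(f_B,g)\le\frac Cn+2H(L_0,L_1)\sum_{j=0}^1\left\{(E_jF_j^2)^{1/2}+2\right\}.\label{master}
\end{equation}

\medskip\noindent\emph{Step 3: $H^2(L_0,L_1)\le D(L_1,L_0)\le Cp/n^2$.}
Let $\omega=(u,v-1)$ be random, with $u\in\mathbb R^m$ and $v>0$, and let $\varphi_\omega$ be the $N_m(u,vI)$ density. We first show that
\begin{equation}
D(E\varphi_\omega,\varphi_0)\le C\left(|E\omega|^2+E|\omega|^4+E|\log v|^4\right).\label{mixture}
\end{equation}
Let $\mathcal B=\{|\omega|\le1/4\}$. By convexity, and since $D$ is at most the $\chi^2$ divergence, the left side is at most
$$\frac{\|E\{1_{\mathcal B}(\varphi_\omega/\varphi_0-1)\}\|^2_{L^2(\varphi_0)}}{\Pr(\mathcal B)}+E\left[1_{\mathcal B^c}\left\{\frac{|u|^2}2+\frac m2(v-1-\log v)\right\}\right].$$
The second term is at most $C(E|\omega|^4+E|\log v|^4)$. On $\mathcal B$, the map $\omega\mapsto\varphi_\omega/\varphi_0$ into $L^2(\varphi_0)$ has bounded second derivatives. Taylor's theorem bounds the norm in the first term by $C(|E\omega|+E|\omega|^2)$, which gives \eqref{mixture} if $\Pr(\mathcal B)\ge1/2$. Otherwise $E|\omega|^4\ge c$ and the first term is bounded, so \eqref{mixture} again holds.

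Under $\mathbb P_1$ we may draw $\Theta$, $R$ and $\Theta'$ as in Appendix A, and then generate $Y=A_V^{-1/2}Z$ with parameter $(\theta_S,\vartheta')$. Let $i\notin S$. Given $\mathcal F_i$ and $y_1,\ldots,y_{i-1}$, the vector $(y_i-Y_P\gamma)/\sqrt\psi$ has density $E\varphi_\omega$, where $\omega=(Y_PM^{-1/2}w,\,v-1)$ and $(v,w)$ has its conditional distribution given $\mathcal F_i$. Under $\mathbb P_0$ the same vector is standard normal given $\Theta$ and $y_1,\ldots,y_{i-1}$.

The pair $(R,Y)$ has the same distribution as in the Bayesian model, so \eqref{leverage} applies. With \eqref{step}, it shows that the right side of \eqref{mixture} has mean at most $C/n^2$. Convexity allows the conditioning to be reduced to $(\Theta,y_1,\ldots,y_{i-1})$, and the chain rule for $D$ completes Step 3.

\medskip\noindent\emph{Step 4: the tails of $F_j$.}
By \eqref{rho}, $E_je^{F_j}=n^{-1}E(1-\rho)^{-1}\le Cn^t$. Hence
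\begin{equation}
E_j(F_j^+)^4\le C\log^4n.\label{uppertail}
\end{equation}

For the lower tail, take $u\in(0,1]$ and put $\lambda=u/\sqrt p$. Let $\tilde L$ be the average of $K^lL^{V'}$ over $j\le l<j+\lceil n\lambda\rceil$, and over the Wishart matrix $V'$ conditioned on $V\preceq V'\preceq V+\lambda I$. This condition has probability at least $c\lambda^{m^2}$, and $\rho^l\ge e^{-1}$ for these $l$. Thus $h\ge cn\lambda^{m^2+1}\tilde L$.

For these $V'$ we have $A_V\preceq A_{V'}\preceq(1+C\lambda)A_V$, so $D(L^{V'},L^V)\le Cp\lambda^2$. Step 3 and contraction give $\|L_l-L_j\|_1\le C(l-j)\sqrt p/n$. Together these show that $\|\tilde L-L_j\|_1\le Cu$, and hence that $\mathbb P_j(\tilde L<L_j/2)\le Cu$. Therefore $\mathbb P_j\{F_j<-C\log(2p/u)\}\le Cu$ for all $u\in(0,1]$, which gives
\begin{equation}
E_j(F_j^-)^2\le C\log^2(2p).\label{lowertail}
\end{equation}
Substituting Step 3, \eqref{uppertail} and \eqref{lowertail} in \eqref{master} proves the Theorem.

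\section*{Appendix D}

Here we prove Theorem \ref{Main}(ii). Number the vertices component by component, and let $S$ be the first component. If $a\le\delta/2$, use Version I with $t=a$. Otherwise use Version II with $t$ close to $\delta/2$. In either case the rule is $\varepsilon_n$-safe, and we may take $t<\liminf J/\log n$. It remains to replace $\log n$ by $\log p$ in the bound on $F_j^+$. For this we show that the chain mixes.

\medskip\noindent\emph{Step 1: a spectral gap.}
We claim that, for any fixed graph and all $u\in L^2(\pi)$,
\begin{equation}
\var u\le Cn\,E\var(u\mid R).\label{gap}
\end{equation}

First let $\psi\sim\tau'/\chi^2_d$, with $d\ge\delta$ and $\tau'>0$, and suppose that $\psi\chi^2_j$ is observed. Eaton's chain for this experiment is $\psi'=(\tau'+\psi\chi^2_j)/\chi^2_{j+d}$. Its operator $K_0$ is self-adjoint and non-negative, and $\langle u,(I-K_0)u\rangle=E\var(u\mid\psi\chi^2_j)$. We use a coupling argument, as in \cite{Chen}. Put $s=\min(1,\delta/4)$. For two copies driven by the same variables, each step multiplies $E|\psi-\tilde\psi|^s$ by $\lambda=E(\chi^2_j/\chi^2_{j+d})^s$. By \eqref{gamma}, $\lambda\le1-c/j$. For bounded Lipschitz $u$ with mean zero it follows that $\langle u,K_0^lu\rangle=O(\lambda^l)$, so the spectral measure of $u$ is supported in $[0,\lambda]$. Such functions are dense among those with mean zero, and hence
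\begin{equation}
\var u\le Cj\,E\var(u\mid\psi\chi^2_j)\label{scalar}
\end{equation}
for all square integrable $u(\psi)$, with $C$ independent of $\tau'$.

Next consider a function $u(\gamma,\psi)$ at one vertex, with $R_P$ fixed, and put $\mathcal E=E\var(u\mid r)$. Further conditioning can only decrease this quantity. Given $\gamma$, we have $\psi\sim\tau(1+|\gamma|^2)/\chi^2_{\delta+2k}$, and $|r-R_P\gamma|^2=\psi\chi^2_N$ is sufficient. So \eqref{scalar} gives $E\var(u\mid\gamma)\le Cn\mathcal E$. Given $\psi$, Eaton's chain for $\gamma$ is a linear autoregression with matrix $M^{-1}R_P^TR_P$, of norm $\|R_P\|^2/(\tau+\|R_P\|^2)$. The same coupling argument gives $E\var(u\mid\psi)\le(1+\|R_P\|^2/\tau)\mathcal E$. If $k\ge1$, then $\tau|\gamma|^2=\psi\chi^2_k$, and \eqref{scalar} applied to $u_1=E(u\mid\psi)$ gives
$$\var u_1\le C\,E\var(u_1\mid\gamma)\le2C\{E\var(u\mid\psi)+E\var(u\mid\gamma)\}.$$
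Combining these bounds, for every $k\ge0$,
\begin{equation}
\var u\le C(n+\|R_P\|^2)\,\mathcal E.\label{vertex}
\end{equation}

Now we prove \eqref{gap} by induction on the number of vertices. Let $i$ be the last vertex, write $\Theta=(\theta_-,\theta_i)$, and put $u_-=E(u\mid\theta_-)$, $u_i=E(u\mid\theta_i)$ and $\mathcal E=E\var(u\mid R)$. Given $\theta_i$ and the other columns of $R$, the last column is independent of $\theta_-$. Conditioning on $\theta_i$, the induction hypothesis therefore gives $E(u-u_i)^2\le Cn\mathcal E$. Conditioning instead on $\theta_-$, and using \eqref{vertex}, $E(\|R_P\|^2\mid\theta_-)\le n\tr\Sigma_P$ and Jensen's inequality, gives
$$E\frac{(u-u_-)^2}{1+\tr\Sigma_P}\le Cn\mathcal E.$$
Since $\theta_i$ and $\theta_-$ are independent,
$$\var(u_i)\,E\frac1{1+\tr\Sigma_P}\le E\frac{(u_i-u_-)^2}{1+\tr\Sigma_P}\le Cn\mathcal E.$$
As $\var u=\var u_i+E(u-u_i)^2$, this proves \eqref{gap}.

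\medskip\noindent\emph{Step 2: mixing.}
The chain $K$ moves the components outside $S$ independently. Consider one of them, and let $u_Y=f(Y\mid\cdot\,)$ be its likelihood, which has $L^2(\pi)$ norm at most $C$. By \eqref{gap}, for $x\ge1$,
$$\int\|K^lu_Y-f(Y)\|_{L^1(\pi)}\,dY\le2\Pr(|Y|>x)+Cx^{m\kappa}e^{-cl/n}.$$
Take $x=\exp\{cl/(2m\kappa n)\}$. By \eqref{tail}, the right side is then at most $Ce^{-c'l/n}$, with $c'>0$.

The $L^1$ distance between product densities is at most the sum of the distances between their factors. It is unchanged by the substitution $Z=A_{V'}^{1/2}Y$, and is not increased by averaging over $V'$. Writing $\ell_\infty$ and $L_\infty$ for the prior means of $\ell$ and $L_0$ over $\vartheta$, we conclude that
\begin{equation}
\sum_{l=0}^\infty\|K^l\ell-\ell_\infty\|_1\le Cnp.\label{mixing}
\end{equation}

\medskip\noindent\emph{Step 3: the upper tail of $F_j$.}
Let $\mathcal A_j=\{\ell_\infty\le n^{-t}L_j\}$. On this set, $h\le\sum_l|K^l\ell-\ell_\infty|+n^{-t}L_j/(1-\rho)$. So by \eqref{mixing} and \eqref{rho},
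\begin{equation}
E_j(1_{\mathcal A_j}e^{F_j})\le Cp+n^{-1-t}E(1-\rho)^{-1}\le Cp.\label{typical}
\end{equation}

Choose $t'$ with $t<t'<\liminf J/\log n$. Under $\mathbb P_0$, the variable $\log(L_0/L_\infty)$ is $\iota$ with one component omitted. Since $J-t'\log n\ge cp$ and $p\ge c\log n$, \eqref{conc} gives
$$\mathbb P_0(L_0<n^{t'}L_\infty)\le Cp^{-4}\le C\log^{-4}n.$$
Also $E_0(\ell_\infty/L_\infty)=1$. By Markov's inequality, it follows that
$$\mathbb P_0(\ell_\infty>n^{-t}L_0/2)\le C\log^{-4}n+2n^{t-t'}.$$

Suppose that $p\le n$. By Step 3 of Appendix C, both $\|L_1-L_0\|_1$ and $\mathbb P_0(L_1<L_0/2)$ are at most $Cn^{-1/2}$. Hence $\mathbb P_j(\mathcal A_j^c)\le C\log^{-4}n$ for $j=0,1$. Using \eqref{typical} on $\mathcal A_j$, and \eqref{uppertail} on its complement,
$$E_j(F_j^+)^2\le C\log^2(2p)+C\,\mathbb P_j(\mathcal A_j^c)^{1/2}\log^2n\le C\log^2(2p).$$
If $p>n$, the same bound follows directly from \eqref{uppertail}.

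With \eqref{lowertail} and \eqref{master}, this gives $E\,D(f_B,g)\le C\sqrt p\,\log(2p)/n$. Since $p\to\infty$, Lemma \ref{Size} completes the proof.

\end{document}
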